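# The Price of Optimism under Mixed Sparsities in Two-Armed Gaussian Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A high-dimensional linear contextual bandit becomes learnable when each arm has a sparse parameter or a decaying covariance spectrum. Zhao, Chen and Zheng (2025) allowed the structure to vary across arms, and suggested that upper confidence bounds (UCB) could improve their explore-then-commit guarantees. This work determines how far that approach can go for two arms with independent Gaussian contexts of known covariance.

We compute, up to logarithms, the best worst-case regret among *all* algorithms that act optimistically over valid confidence sets inside a constant enlargement of the parameter class. With identically structured arms, optimism is minimax optimal. With spectra $k^{-b_1}$ and $k^{-b_2}$, where $b_1>b_2>1$, its regret per round is the minimax one raised to the power $(1-1/b_2)/(1-1/b_1)<1$. With one $s$-sparse arm and one arm of spectrum $k^{-2}$, its regret is $\min\{T,\,T^{2/3}+T^{5/6}/s+s^2\}$, against the minimax rate $T^{2/3}+\sqrt{sT}$. When one arm has low rank, we obtain tight rates with no restriction on the sets. In all these cases, UCB is minimax optimal if its intervals need only cover the reward of the randomly arriving context.

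## 1 Introduction

In a linear contextual bandit, an agent observes a context for each arm and receives a noisy linear reward from the arm it pulls. When the dimension $p$ exceeds the horizon $T$, learning requires structure. Two common structures are a sparse parameter and a quickly decaying covariance spectrum.

Zhao, Chen and Zheng (2025) introduced the scenario of *mixed sparsities*, in which arms differ in structure. Their algorithm HOPE explores uniformly and then commits to a pointwise reward estimator. Its stated guarantee for a mixture is the worse of its guarantees for the two structures. As future work, they propose combining pointwise confidence intervals with UCB to obtain smaller regret.

We show that mixing is a real obstacle to this proposal. A valid confidence set for an arm of effective dimension $d$ adds a bonus of about $d/\sqrt T$ to its index, although the estimation error is only $\sqrt{d/T}$. For two identically structured arms, the bonuses cancel. For different arms, the agent can try to restore the cancellation by enlarging the smaller set. However, the bonus produced by a set must fluctuate with the context. The smallest possible fluctuation determines the regret.

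- ***Novelty.*** The closest polynomial lower bounds for linear and kernel UCB concern particular rules (App. A). Ours hold for every construction of valid confidence sets within a constant enlargement of the parameter class. Two structures for which optimism is separately optimal can force it into linear regret when mixed.
- ***Theory.*** For two independent Gaussian arms, we give the rates in Table 1, each tight up to logarithms. When one arm has low rank, the restriction on the sets is removed. If the other arm is then sparse, the lower bound also covers scale-equivariant intervals that are valid at each fixed context.
- ***Remedy.*** Intervals that are valid at the random arriving context give a UCB rule with minimax regret, up to logarithms, in all these scenarios.

## 2 Problem Formulation

There are $K$ arms and $T$ rounds, and $p\ge T$. We take $K=2$ except in the upper bound of Theorem 1.

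**Contexts.** In round $t$, arm $i$ receives $x_{i,t}\sim N(0,\Sigma_i)$ in $\mathbb R^p$. Contexts are independent across arms and rounds.

**Rewards.** Pulling arm $i(t)=i$ returns $\mu_{i,t}=\langle\theta_i,x_{i,t}\rangle$ plus independent $N(0,1)$ noise. The parameter $\theta_i\in\Theta_i$ is unknown. The pair $(\Sigma_i,\Theta_i)$ is known and has one of three types, each with an effective dimension $d_i$.

| Type | $\Sigma_i$ | $\Theta_i$ | $d_i$ |
|---|---|---|---|
| Sparse, $1\le s\le T$ | $I_p$ | $s$-sparse vectors in the unit ball | $s$ |
| Spectral, $b>0$ | $\mathrm{diag}(k^{-b})_{k\le p}$ | unit ball | $\lceil T^{1/(b+1)}\rceil$ |
| Rank $r$, $1\le r\le T$ | $\mathrm{diag}(I_r,0)$ | unit ball | $r$ |

**The Design Objective.** The loss in round $t$ is $\max_i\mu_{i,t}-\mu_{i(t),t}$, and the regret $R(T)$ is the expected total loss. Let $R^*$ be the infimum over all algorithms of the worst-case regret.

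**Notation.** Write $\|v\|_\Sigma^2=v^\top\Sigma v$ and $\Lambda=\log(Kp)$. A compact set $C$ has support function $h_C(x)=\max_{v\in C}\langle v,x\rangle$ and width $W(C)=\mathbb E\,h_C(x)$, where $x$ is a context of the arm under discussion.

Constants, including those in $\lesssim$ and $\asymp$, depend only on the decay exponents and on the constant $L$ below. We assume that $T$ exceeds such a constant. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\Lambda$.

**Remark 1.** Zhao et al. allow correlated arms, and they assume a lower bound on the signal variance $\|\theta_i\|_{\Sigma_i}^2$. We allow weak signals, so our worst-case rates for spectral arms are not directly comparable with their bounds.

## 3 The Previously Adopted Confidence Bounds

An index algorithm uses the past and its own randomness to choose functions $U_{i,t}:\mathbb R^p\to\mathbb R$. It then sees the contexts and pulls an arm maximizing $U_{i,t}(x_{i,t})$, with arbitrary tie-breaking.

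**Confidence sets.** The usual optimistic index is the largest reward over a set of plausible parameters (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2013).

**Definition 1.** An index algorithm is *optimistic* if $U_{i,t}=h_{C_{i,t}}$ for nonempty compact sets satisfying
$$\mathbb P_\theta(\theta_i\in C_{i,t})\ge 1/2\qquad\text{for all }\theta,i,t.$$
A set is *proper* if it is a compact subset of $\Theta_i^L$ or the convex hull of one. Here $\Theta_i^L=\{v:\|v\|_2\le L\}$, with the further constraint $\|v\|_0\le Ls$ for a sparse arm.

Let $R^{\rm set}$ be the minimax regret over optimistic algorithms, and $R^{\rm prop}$ the minimax regret over those using proper sets. Our lower bounds hold for every fixed $L\ge1$. Our upper bounds need $L$ to exceed a constant depending on the decay exponents, and we fix such an $L$.

**Fixed-context intervals.** Intervals for a linear functional need to cover only one prescribed context at a time.

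**Definition 2.** Let $R^{\rm fix}$ be the minimax regret over index algorithms such that $U_{i,t}(\lambda x)=\lambda U_{i,t}(x)$ for $\lambda>0$, and
$$\mathbb P_\theta\big(U_{i,t}(x)\ge\langle\theta_i,x\rangle\big)\ge1/2\qquad\text{for all }\theta,i,t\text{ and every fixed }x.$$

The classes are nested, so $R^*\le R^{\rm fix}\le R^{\rm set}\le R^{\rm prop}$. No definition restricts the estimator or the computation.

## 4 A Pointwise UCB Algorithm

The error bound stated for HOPE's estimator (Zhao et al., Proposition 6) is of a weaker kind, since its probability also covers the draw of the context. This weaker validity is enough for UCB.

Let $n_{i,t}$ be the number of pulls of arm $i$ before round $t$. Let $\hat\theta_{i,t}$ be the least-squares fit to those observations over a finite net of $\Theta_i$, specified in App. B.1.

**Algorithm 1.** For a large constant $C_0$, pull the first arm that maximizes
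$$\langle\hat\theta_{i,t},x_{i,t}\rangle+C_0\Lambda\sqrt{d_i/(n_{i,t}+1)}.$$

**Theorem 1 (Benchmark).** For $K\ge2$ arms of any of the three types, with probability at least $1-2(KT)^{-2}$, every bonus of Algorithm 1 bounds the corresponding error $|\langle\hat\theta_{i,t}-\theta_i,x_{i,t}\rangle|$. The regret satisfies
$$R(T)\lesssim\Lambda\sqrt{T\textstyle\sum_i d_i}.$$
For $K=2$, we also have $R^*\gtrsim\sqrt{T(d_1+d_2)}$.

For sparse arms the bound is $\tilde O(\sqrt{KsT})$, compared with HOPE's $\tilde O((Ks)^{1/3}T^{2/3})$. Rates of this square-root form are familiar (App. A). We include the theorem as the benchmark for what follows.

## 5 Theoretical Analysis

**Table 1: Regret for two arms, up to logarithms.** Here $d$ is the effective dimension of the second arm listed, and $\kappa=\frac{1-1/b_2}{1-1/b_1}$.

| Arms | $R^*$ | Best optimistic regret | Sets |
|---|---|---|---|
| Identical structures | $\sqrt{Td}$ | $R^*$ | proper |
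| Spectral, $b_1\ge b_2>1$ | $\sqrt{Td}$ | $T(R^*/T)^\kappa$ | proper |
| Sparse; spectral with $b>1$ | $\sqrt{T(s+d)}$ | $\min\{T,\ R^*+\frac{d\sqrt T}{s}+s^2+T(\frac{s}{\sqrt T})^{\frac b{b-1}}\}$ | proper |
| Sparse; spectral with $b<1$, $s\log p\le cp^{1-b}$ | $\sqrt{T(s+d)}$ | $T$ | proper |
| Rank $r$; sparse or spectral with $b>1$ | $\sqrt{T(r+d)}$ | $R^*+\min\{T,d\sqrt T\}/r$ | arbitrary |

The general lower bound combines two quantities. The first measures the bonus that one arm cannot avoid.

**Definition 3.** For a sparse or spectral arm $j$, a *test ball for $n\le T$ rounds* is a set
$$A=\{a:\ \mathrm{supp}(a)\subseteq[m],\ \|a\|_{\Sigma_j}\le\rho\}\subseteq\tfrac12\Theta_j\qquad\text{with }\rho\le\tfrac18\sqrt{m/n}.$$
Its width $w=W(A)$ lies in $[\rho\sqrt m/2,\ \rho\sqrt m]$.

The second measures how poorly the other arm can imitate a constant bonus.

**Definition 4.** Arm $i$ has *spread $\eta\in(0,u/2]$ at height $u$* if every proper set $C$ and every $y\ge u$ satisfy $\mathbb P(|h_C(x)-y|\le\eta)\le1/4$.

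**Lemma 1.** A sparse arm has spread $cu/(s\log p)$ at every height $u>0$. A spectral arm with $b>1$ has spread $cu^{b/(b-1)}$ at every height $u\in(0,1]$.

**Theorem 2.** Let $\{i,j\}=\{1,2\}$, and suppose one of the arms is spectral with exponent $b\ge1$. Suppose arm $j$ has a test ball for $n$ rounds with $m\le d_j$ and width $w\le1$. If arm $i$ has spread $\eta$ at height $w/16$, then
$$R^{\rm prop}\gtrsim n\eta.$$

All our lower bounds remain true when both rewards are revealed in every round. They are therefore caused neither by poor exploration nor by adaptively collected data. Proofs are in App. C.

### 5.1 Scenario 1: Identical Structures

**Proposition 1.** If $(\Sigma_1,\Theta_1)=(\Sigma_2,\Theta_2)$, then $R^{\rm prop}=\tilde\Theta(\sqrt{Td_1})=\tilde\Theta(R^*)$.

This holds for all three types, including every $b>0$ and every $s\le T$.

### 5.2 Scenario 2: Two Rates of Eigenvalue Decay

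**Proposition 2.** For spectral arms with exponents $b_1\ge b_2>1$,
$$R^{\rm prop}=\tilde\Theta\Big(T^{\,1-\frac{b_1(b_2-1)}{2(b_1-1)(b_2+1)}}\Big).$$

The minimax rate is $T^{1-b_2/(2b_2+2)}$, so any mismatch of exponents has a polynomial cost. Increasing $b_1$ makes arm 1 easier to estimate, yet it increases the regret of optimism.

### 5.3 Scenario 3: Mixed Sparsities

**Proposition 3.** Let arm 1 be $s$-sparse, and let arm 2 be spectral with $b>1$ and effective dimension $d$. Then
$$R^{\rm prop}=\tilde\Theta\Big(\min\Big\{T,\ \sqrt{T(s+d)}+\frac{d\sqrt T}{s}+s^2+T\Big(\frac s{\sqrt T}\Big)^{\frac b{b-1}}\Big\}\Big).$$

The term $d\sqrt T/s$ arises when the sparse arm must match the spectral bonus. The last two terms arise when the spectral arm must match the sparse bonus, in early and late rounds respectively.

For $s\le\sqrt T$, and up to logarithms, optimism with proper sets is optimal exactly in the window
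$$\sqrt d\ \le\ s\ \le\ \min\{d,(dT)^{1/4}\}.$$
At $s=\sqrt T$ its regret is linear, whereas $R^*=\tilde\Theta(T^{3/4})$.

The two spectra in Example 1 of Zhao et al. decay more slowly. For them, failure occurs already at $s=1$.

**Proposition 4.** Let arm 1 be $s$-sparse and arm 2 spectral.

(A) If $b=1+T^{-a}$ for a fixed $a\in(0,1)$, then $R^{\rm prop}\gtrsim T/(s\log p)$, with constants depending on $a$ and $L$.

(B) If $b\in(0,1)$ is fixed and $s\log p\le cp^{1-b}$ for a small constant $c$, then $R^{\rm prop}\gtrsim T$. This holds even on instances where both signal variances lie in $[1/8,1]$.

### 5.4 Scenario 4: Unrestricted Sets and Fixed-Context Intervals

**Proposition 5.** Let arm 1 have rank $r$. Let arm 2 be sparse, or spectral with $b>1$, with effective dimension $d$. Then
$$R^{\rm set}=\tilde\Theta\Big(\sqrt{T(r+d)}+\frac{\min\{T,d\sqrt T\}}r\Big).$$
If arm 2 is sparse, $R^{\rm fix}$ has the same order.

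For $r=1$ and a spectral arm, the rate is $T^{(b+3)/(2b+2)}$. Whitehouse et al. (2023) obtained this exponent as an upper bound for GP-UCB in kernel bandits. In the present model, no choice of confidence sets improves it.

For $r=1$ and a sparse arm, even the intervals of Definition 2 cost $\min\{T,s\sqrt T\}$, against $R^*=\tilde\Theta(\sqrt{sT})$.

## 6 Conclusions

For two independent Gaussian arms, the minimax regret of a mixture is that of its harder arm. Optimism with proper confidence sets lacks this property, because its regret also depends on how precisely each arm can reproduce the other's bonus. A UCB successor to HOPE can reach the minimax rate by requiring coverage only at the random arriving context.

## A Related Works

**Limits of optimism.** Lattimore and Szepesvári (2017) show that a broad class of optimistic policies can have a poor constant in the asymptotic logarithmic regret. Foster et al. (2018) give a finite function class on which their confidence-based algorithm is slow.

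For particular rules, Song and Zhou (2022) prove an $\Omega(d^2\log^2T)$ bound for LinUCB. Wang and Zhang prove polynomial suboptimality of GP-UCB for a range of tunings, and Xu (2026) does so for a specified calibration of LinUCB. Lattimore (2023) and Hu and Simchi-Levi (2026) show that adaptive designs force wide intervals. Our bounds optimize over the confidence sets themselves, hold for i.i.d. designs, and are matched by algorithms in the same class.

**Optimal algorithms.** Square-root dependence on dimension is obtained by Chu et al. (2011), Valko et al. (2013) and Foster and Rakhlin (2020). Xu and Zeevi (2020) obtain it through optimism in policy space. The half-space argument in Lemma 2 is a form of covariate diversity (Bastani et al., 2021).

**Borrowed techniques.** Lemma 2 uses a standard martingale analysis of least squares, as in Russo and Van Roy (2013). Lemma 5 uses the information inequality of Russo and Zou (2016).

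The sparse case of Lemma 1 adapts Nazarov's (2003) facet argument. De et al. (2023) prove the analogous bound for polytopes with few facets, and the random polytopes in these two papers are precursors of Lemma 3. The testing argument in Proposition 5 adapts the lower bound of Cai and Guo (2017) for dense linear functionals.

## B Omitted Algorithmic Details

We use three classical facts.

- **(F1) Gaussian concentration.** If $\|v\|_\Sigma\le\rho$ on $C$, then $h_C(x)-W(C)$ is $\rho$-sub-Gaussian and has variance at most $\rho^2$.
- **(F2) Prékopa's theorem.** A convex function of a Gaussian vector has a log-concave distribution function.
- **(F3) Hypercontractivity.** Jointly Gaussian standard variables $X,Y$ with correlation $\varrho\in[0,1]$ satisfy $\mathbb P(X\in E,Y\in E)\le\mathbb P(X\in E)^{2/(1+\varrho)}$.

### B.1 The Estimator

Choose $F_i\subset\Theta_i$ with $\log|F_i|\lesssim d_i\Lambda$, such that every $\theta\in\Theta_i$ has some $f^\circ\in F_i$ with $\|f^\circ-\theta\|_{\Sigma_i}^2\lesssim d_i/T$. For a sparse arm, take a $T^{-1/2}$-net on each support. Otherwise take such a net on the first $d_i$ coordinates. For a spectral arm, the omitted coordinates contribute at most $d_i^{-b}\le d_i/T$.

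The estimator $\hat\theta_{i,t}$ minimizes the squared error over $F_i$. Let $q_{i,\tau}$ be the probability of pulling arm $i$ in round $\tau$, given the history before that round.

**Lemma 2.** For any algorithm, the following hold for all $i,t$ with probability at least $1-(KT)^{-2}$.

(a) If $q_{i,\tau}\ge q>0$ in $N$ of the rounds $\tau<t$, then
$$\|\hat\theta_{i,t}-\theta_i\|_{\Sigma_i}\le\varepsilon_i(N):=\min\big\{2,\ C_q\sqrt{d_i\Lambda/(N+1)}\big\}.$$

(b) For Algorithm 1, whatever the value of $C_0$, we have $\|\hat\theta_{i,t}-\theta_i\|_{\Sigma_i}^2\lesssim d_i\Lambda/(n_{i,t}+1)$.

*Proof.* Fix $i$ and drop it from the notation. Let $\xi_\tau$ be the noise and $\psi(y)=1-e^{-y^2/8}$. Put
$$D_\tau(f)=\mathbf 1\{i(\tau)=i\}\langle f-\theta,x_\tau\rangle,\qquad S_t(f)=\sum_{\tau<t}(D_\tau^2-2D_\tau\xi_\tau),\qquad V_t(f)=\sum_{\tau<t}\mathbb E[\psi(D_\tau)\mid\text{past}].$$
Integrating $e^{-(D_\tau^2-2D_\tau\xi_\tau)/4}$ over $\xi_\tau$ gives $1-\psi(D_\tau)$. Hence $e^{V_t(f)-S_t(f)/4}$ is a supermartingale for each $f$. So are
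$$\exp\Big(-\sum_{\tau<t}\big(D_\tau(f^\circ)\xi_\tau+D_\tau(f^\circ)^2/2\big)\Big)\qquad\text{and}\qquad\exp\Big(n_t-2\sum_{\tau<t}q_\tau\Big).$$
Apply Ville's inequality to each, with a union bound over $F$. Also apply the $\chi_T^2$ tail bound to $\sum_{\tau\le T}\langle f^\circ-\theta,x_\tau\rangle^2$. With the required probability, for all arms, $t$ and $f$,
$$V_t(f)\le S_t(f)/4+Cd\Lambda,\qquad S_t(f^\circ)\le Cd\Lambda,\qquad n_t\le2\sum_{\tau<t}q_\tau+C\Lambda.$$
Since $\hat\theta_t$ minimizes $S_t$, we get $V_t(\hat\theta_t)\lesssim d\Lambda$. It remains to bound $V_t(f)$ from below for every $f$. Write $v=f-\theta$, so that $\|v\|_\Sigma\le2$.

For (a), an event of probability at least $q$ has a part of probability at least $q/2$ on which $|\langle v,x\rangle|\ge q\|v\|_\Sigma/2$. Thus $V_t(f)\ge cq^3N\|v\|_\Sigma^2$.

For (b), condition on the other arms' contexts. Up to null sets, the arm is pulled on a half-space $H=\{z>y\}$, where $z$ is a standard Gaussian linear form and $y\in[-\infty,\infty]$. The function $\mathbb E[\psi(\langle v,x\rangle)\mid z]$ is even and nondecreasing in $|z|$. Treating $y\ge0$ and $y<0$ separately gives
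$$\mathbb E[\mathbf 1_H\psi(\langle v,x\rangle)]\ge\tfrac12\mathbb P(H)\big(1-(1+\|v\|_\Sigma^2/4)^{-1/2}\big)\ge\mathbb P(H)\|v\|_\Sigma^2/32.$$
So $V_t(f)\gtrsim\|v\|_\Sigma^2\sum_{\tau<t}q_\tau$, and the bound on $n_t$ completes the proof. ∎

Define the symmetric set $B_i(\varepsilon)=\{v\in\Theta_i-\Theta_i:\|v\|_{\Sigma_i}\le\varepsilon\}$. For $\varepsilon\le2$,
$$W(B_i(\varepsilon))\lesssim\begin{cases}\varepsilon\sqrt{s\Lambda}&\text{sparse},\\ \varepsilon^{1-1/b}&\text{spectral, }b>1,\\ \varepsilon\sqrt r&\text{rank }r.\end{cases}\tag{1}$$
The first case follows from $\langle v,x\rangle\le\sqrt{2s}\,\varepsilon\|x\|_\infty$, and the third from Cauchy–Schwarz. For the second, splitting at coordinate $m=\lceil\varepsilon^{-2/b}\rceil$ bounds the width by $\varepsilon\sqrt m+2(\sum_{k>m}k^{-b})^{1/2}$.

### B.2 Constructing Sets with Nearly Constant Bonus

**Lemma 3.** Let $0<u\lesssim1$. For a spectral arm with $b>1$, or a sparse arm with $s^2\le p$, there is a symmetric compact set $P\subseteq\Theta_i^{O(1)}$ such that $h_P(x)$ is atomless, has median $u$, and satisfies
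$$\mathbb E|h_P(x)-u|\lesssim\begin{cases}u^{b/(b-1)}+T^{-1/2}&\text{spectral},\\ u/s&\text{sparse}.\end{cases}$$

A Euclidean ball on $s$ coordinates would give only $u/\sqrt s$. The sparse construction below matches Lemma 1 up to a factor $\log p$.

*Proof. Spectral arm.* Take $m=\min\{p,\lceil u^{-2/(b-1)}\rceil\}$. Let $P$ be the $\Sigma$-ball of radius $u/\mathrm{med}(\chi_m)$ on the first $m$ coordinates. Its elements have Euclidean norm $O(um^{(b-1)/2})=O(1)$. By (F1), $\mathbb E|h_P-u|\lesssim u/\sqrt m$, which gives the claim.

*Sparse arm.* Take $s$ disjoint blocks of $s$ coordinates. Draw $M=2^s$ independent vectors $v_l$, each with entry $s^{-1/2}$ at one uniform position in every block and zeros elsewhere. Put $h(x)=\max_l|\langle v_l,x\rangle|$.

Define $a\asymp\sqrt s$ by $\mathbb P(|N(0,1)|\ge a)=1/M$. Let $Z$ count the indices $l$ with $|\langle v_l,x\rangle|\ge a$, so that $\mathbb E_xZ=1$.

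Two of the linear forms have correlation $J/s$, where $J\sim\mathrm{Bin}(s,1/s)$. By (F3), both exceed $a$ in absolute value with probability at most $M^{-2}4^J$. Therefore $\mathbb EZ^2\le1+(1+3/s)^s\le22$. Fix vectors with $\mathbb E_xZ^2\le22$. Cauchy–Schwarz and a union bound give
$$\mathbb P(h\ge a)\ge1/22,\qquad\mathbb P(h\ge a+y)\le e^{-ay}\quad(y\ge0).$$
The distribution function $G$ of $h$ thus satisfies $G(a)\le21/22$ and $G(a+4/a)\ge1-e^{-4}>21/22$. Concavity of $\log G$, from (F2), yields $G(a-y)\le e^{-cay}$.

Hence $\mathbb E|h-a|\lesssim1/a$. The median $\nu$ of $h$ is within $O(1/a)$ of $a$ and is at least the median of $|N(0,1)|$, so $\nu\asymp\sqrt s$. The set $P=\{\pm uv_l/\nu\}$ has the stated properties. ∎

### B.3 Balancing the Two Arms

**Lemma 4.** Fix the past. Let $B_i=B_i(\varepsilon_i)$ and $u\ge4\max_iW(B_i)$. Let $P_i$ be symmetric, with $h_{P_i}$ atomless of median $u$. Use the sets
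$$C_i=\hat\theta_i+(B_i\cup P_i).$$
Then each arm is pulled with probability at least $1/16$, and the expected loss is at most
$$\sum_{i=1}^2\big(\|\hat\theta_i-\theta_i\|_{\Sigma_i}+\varepsilon_i+\mathbb E|h_{P_i}-u|\big).$$

*Proof.* The index is $\langle\hat\theta_i,x_i\rangle+\beta_i$, where $\beta_i=\max\{h_{B_i},h_{P_i}\}$ is even in $x_i$. We have $\mathbb P(\beta_i>u)\ge1/2$, and Markov's inequality for $h_{B_i}$ gives $\mathbb P(\beta_i\le u)\ge1/4$. By independence, $\mathbb P(\beta_1>\beta_2)\ge1/8$.

This event is invariant under negating both contexts. On at least half of it, $\langle\hat\theta_1,x_1\rangle\ge\langle\hat\theta_2,x_2\rangle$, and arm 1 is pulled. The same argument applies to arm 2.

The loss is at most $\sum_i(|\langle\hat\theta_i-\theta_i,x_i\rangle|+|\beta_i-u|)$. Finally, $|\beta_i-u|\le|h_{P_i}-u|+(h_{B_i}-u)_+$, and the last term has mean at most $\varepsilon_i$ by (F1). ∎

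## C Theoretical Results and Proofs

The loss in a round has second moment $O(K)$. By Cauchy–Schwarz, events of probability $O((KT)^{-2})$ add $O(1)$ to the regret, and we omit them.

### C.1 Proof of Theorem 1

Given the past, $\langle\hat\theta_{i,t}-\theta_i,x_{i,t}\rangle$ is centered Gaussian with standard deviation $\|\hat\theta_{i,t}-\theta_i\|_{\Sigma_i}$. Lemma 2(b) and a union bound prove coverage. On the coverage event, the loss is at most twice the bonus of the pulled arm. Summing gives
$$R(T)\lesssim\Lambda\,\mathbb E\sum_i\sqrt{d_in_{i,T+1}}\le\Lambda\sqrt{T\textstyle\sum_id_i}.$$

For the lower bound, fix an arm $j$, write $d=d_j$, and set the other parameter to zero. Draw $v=\Sigma_j^{1/2}\theta_j$ uniformly from $\{\pm\gamma\}^d$ on the first $d$ coordinates, with $\gamma=c/\sqrt T$. For a small $c\le1/2$, all these parameters are feasible.

Let $\bar v_t$ be the posterior mean before round $t$. The optimal expected reward is $\gamma\sqrt{d/(2\pi)}$, while the agent earns at most $\mathbb E\|\bar v_t\|_2/\sqrt{2\pi}$. The mutual information $I$ between $v$ and the history is at most $Td\gamma^2/2$. The prior is $\gamma$-sub-Gaussian, so the Donsker–Varadhan inequality gives
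$$\mathbb E\|\bar v_t\|_2^2\le2\gamma^2I\le d\gamma^2/4.$$
Each round therefore costs $\Omega(\sqrt{d/T})$. ∎

### C.2 Every Valid Confidence Set Is Wide

**Lemma 5.** Let $A$ be a test ball of arm $j$ for $n$ rounds, with radius $\rho$ and width $w$. Let $\theta^0$ be a parameter pair with $\theta_j^0+A\subseteq\Theta_j$. There is a prior on $a\in A$ with the following property. Run any optimistic algorithm with $\theta_j^0$ replaced by $\theta_j^0+a$. For each $t\le n$, with probability at least $1/8$ over $a$ and the past,
$$\mathbb P_x\big(U_{j,t}(x)<\langle\theta_j^0,x\rangle+w/12\big)\le(24\rho/w)^2.\tag{2}$$

*Proof.* Draw an auxiliary context $\bar x\sim N(0,\Sigma_j)$, and let $a$ maximize $\langle a,\bar x\rangle$ over $A$. Let $H$ be the history before round $t$, including the algorithm's randomness. For each $a$, the law of $H$ has KL divergence at most $n\rho^2/2$ from its law at $a=0$. Hence $I(\bar x;H)\le n\rho^2/2$.

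Put $A_H=((C_{j,t}-\theta_j^0)\cap A)\cup\{0\}$. Whenever the confidence set covers the truth, $h_{A_H}(\bar x)=h_A(\bar x)$. This has probability at least $1/2$ given $\bar x$. Since $h_{A_H}\ge0$, we get $\mathbb E\,h_{A_H}(\bar x)\ge w/2$.

If $\bar x$ were independent of $H$, then $h_{A_H}(\bar x)-W(A_H)$ would be $\rho$-sub-Gaussian by (F1). The Donsker–Varadhan inequality therefore gives
$$\mathbb E\,h_{A_H}(\bar x)-\mathbb E\,W(A_H)\le\rho\sqrt{2I(\bar x;H)}\le\sqrt n\,\rho^2\le w/4.$$
Thus $\mathbb E\,W(A_H)\ge w/4$. As $W(A_H)\le w$, we have $W(A_H)\ge w/8$ with probability at least $1/8$.

On that event, Chebyshev's inequality bounds $\mathbb P_x(h_{A_H}(x)<w/12)$ by $(24\rho/w)^2$. A positive value of $h_{A_H}(x)$ is attained in $C_{j,t}-\theta_j^0$, which proves (2). ∎

### C.3 Proof of Lemma 1

Convex hulls do not change support functions, so assume $C\subseteq\Theta_i^L$.

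*Sparse arm.* First let $C=\{v_l\}$ be finite, and fix $y>0$. For $v_l\ne0$, put $b_l=y/\|v_l\|_2$ and
$$\mathcal F_l=\{x:\langle v_l,x\rangle=h_C(x)=y\}.$$
Let $\pi_l$ be the conditional probability of $\mathcal F_l$ given $\langle v_l,x\rangle=y$. With $\varphi$ the standard normal density, the density $f$ of $h_C$ satisfies
$$yf(y)=\sum_lb_l\varphi(b_l)\pi_l.$$

The prisms $\mathcal F_l+(0,\infty)v_l$ are disjoint. Indeed, projecting a point of such a prism onto the convex set $\{h_C\le y\}$ recovers its base point and the direction of $v_l$, and these determine $v_l$. By the Mills ratio bound, prism $l$ has Gaussian measure
$$\pi_l\,\mathbb P(N(0,1)>b_l)\ge\pi_l\varphi(b_l)/(1+b_l).$$
On that prism, $b_l\le\langle v_l,x\rangle/\|v_l\|_2\le Y:=\sqrt{Ls}\,\|x\|_\infty$. Therefore
$$yf(y)\le\mathbb E[Y+Y^2]=:D\lesssim s\log p.$$
This density bound passes to any compact $C$ through finite subsets with dense union. An interval of length $2\eta$ in $[u/2,\infty)$ thus has probability at most $4D\eta/u$. Take $\eta=u/(16D)$.

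*Spectral arm.* Choose $1\le m\le p$ with $m\lesssim u^{-2/(b-1)}$ and $\sum_{m<k\le p}k^{-b}\le u^2/(128L^2)$. With probability at least $7/8$, the coordinates beyond $m$ satisfy $L\|x_{>m}\|_2\le u/4$. Condition on such a tail.

Write the first $m$ standardized coordinates as $Z\omega$, with $Z\sim\chi_m$ and $\omega$ uniform on the sphere, and condition on $\omega$. Then $h_C(x)=g(Z)$ for a convex function $g$ with $g(0)\le u/4$.

Let $y\ge u$ and $\eta\le u/2$. If $Z_1<Z_2$ both have $g$-values in $[y-\eta,y+\eta]$, convexity gives
$$\frac{Z_2}{Z_1}\le\frac{g(Z_2)-g(0)}{g(Z_1)-g(0)}\le1+\frac{8\eta}u.$$
So $\log Z$ must lie in an interval of length $8\eta/u$. By Stirling's bound, its density is at most $2(m/2e)^{m/2}/\Gamma(m/2)\le\sqrt m$. With $\eta=u/(64\sqrt m)\gtrsim u^{b/(b-1)}$, the total probability is at most $1/8+1/8$. ∎

### C.4 Proof of Theorem 2

*Step 1. A weak signal.* Let $\delta=k^{-b/2}$ be the largest coordinate standard deviation of the spectral arm that is at most $\eta/(8L)$. If it exists, then $\delta\asymp\eta$.

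If it does not exist, or if $\delta<64\rho$, then $n\eta\lesssim Tp^{-b/2}+n\rho\lesssim\sqrt{Td_j}$, and Theorem 1 gives the claim. We may therefore assume
$$64\rho\le\delta\le\eta/(8L)\le w/(256L).$$
Let $\theta^0$ equal $e_k/2$ on that spectral arm and zero on the other arm. Then $\theta_j^0+A\subseteq\Theta_j$. Use the prior of Lemma 5, fix $t\le n$, and condition on $a$ and a past for which (2) holds.

*Step 2. The decision often ignores the signal.* Write coordinate $k$ of the spectral arm's context as $\delta z$, with $z\sim N(0,1)$. Let $\tilde U_1,\tilde U_2$ be the indices evaluated after setting $z=0$. They are independent of each other and of $z$. By properness, this operation changes the spectral arm's index by at most $L\delta|z|$.

By (2), outside an event of probability at most $(24\rho/w)^2+\mathbb P(|z|>2)<0.06$,
$$\tilde U_j\ge w/12-(2L+1)\delta\ge w/16.$$
Zeroing a coordinate preserves properness, so the spread assumption applies to $\tilde U_i$. Conditioning on $\tilde U_j$ shows that the event $E=\{|\tilde U_1-\tilde U_2|>\eta\}$ has probability at least $1-0.06-0.25>1/2$.

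Since $2L\delta\le\eta$, on $E$ the algorithm pulls the same arm for every $z\in[-2,2]$.

*Step 3. The loss.* Under $\theta^0$ the two means differ by $\pm\delta z/2$. A fixed choice loses at least $\delta/2$ either on all of $[1,2]$ or on all of $[-2,-1]$. The expected loss measured with $\theta^0$ is therefore at least $\frac12\cdot0.135\cdot\frac\delta2\ge\delta/32$.

Adding $a$ changes the loss by at most $|\langle a,x_{j,t}\rangle|$, whose mean is at most $\rho\le\delta/64$. Including the probability $1/8$ from Lemma 5 and summing over $t\le n$ gives Bayes regret at least $n\delta/512\gtrsim n\eta$. ∎

We use two families of test balls, both checked directly from Definition 3:
$$\text{spectral arm:}\qquad m=d,\quad n=T,\quad\rho=c\sqrt{d/T},\quad w\asymp d/\sqrt T;\tag{3}$$
$$\text{sparse arm:}\qquad m\le\min\{s,\sqrt n\},\quad\rho=\tfrac18\sqrt{m/n},\quad w\asymp m/\sqrt n.\tag{4}$$
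In (3), the elements have Euclidean norm at most $\rho d^{b/2}\le1/2$ for small $c$. We have $w\le1$ in (4), and also in (3) when $b\ge1$.

### C.5 Scenario 1: Proof of Proposition 1

Use $C_{i,t}=\hat\theta_{i,t}+B_i(\varepsilon_i(t-1))\subseteq\Theta_i^3$. The two bonuses are even, atomless and i.i.d. By the sign-flip argument of Lemma 4, each arm is pulled with probability at least $1/4$. Lemma 2(a) then shows that the sets are valid.

By (F1), each bonus differs from the common mean by at most $\varepsilon_1(t-1)$ in expectation. The regret is thus $O(\sum_t\varepsilon_1(t-1))=\tilde O(\sqrt{Td_1})$. Theorem 1 gives the lower bound. ∎

### C.6 Scenario 2: Proof of Proposition 2

*Lower bound.* Apply Theorem 2 with (3) for arm 2 and Lemma 1 for arm 1. This gives $R^{\rm prop}\gtrsim T(d_2/\sqrt T)^{b_1/(b_1-1)}$, which is the stated rate.

*Upper bound.* Use Lemma 4 with $\varepsilon_i=\varepsilon_i(t-1)$, $u_t=4\max_iW(B_i)$, and the sets $P_i$ of Lemma 3. By (1), $u_t\lesssim\varepsilon_2^{1-1/b_2}\lesssim1$, so the sets are proper. They are valid by Lemmas 2(a) and 4.

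The expected loss in round $t$ is $O(\varepsilon_2^\kappa+T^{-1/2})$, where $\kappa\le1$ is as in Table 1. The sum over $t$ is $\tilde O(T(d_2/T)^{\kappa/2})$, which matches the lower bound. ∎

### C.7 Scenario 3: Proofs of Propositions 3 and 4

*Proposition 3, lower bound.* Write $\alpha=b/(b-1)$. Theorem 1 gives $\sqrt{T(s+d)}$. Three applications of Theorem 2 and Lemma 1 give the other terms.

- The ball (3) on the spectral arm gives $d\sqrt T/(s\log p)$.
- The ball (4) with $m=\min\{s,\lfloor\sqrt T\rfloor\}$ and $n=m^2$ has $w\asymp1$, and gives $\min\{s^2,T\}$.
- For $s\le\sqrt T$, the ball (4) with $m=s$ and $n=T$ gives $T(s/\sqrt T)^\alpha$.

*Proposition 3, upper bound.* The sets $C_{i,t}=\Theta_i$ give regret $O(T)$, so assume $s\le\sqrt T$. Then $s^2\le p$.

Use $C_{i,t}=\Theta_i$ during the first $t_0=\lceil s^2\Lambda^2\rceil$ rounds, at cost $O(t_0)$. In these rounds the sparse index is at least the absolute value of one standard Gaussian coordinate. The spectral index has second moment at most $b/(b-1)$. Hence the sparse arm is pulled with probability bounded below by a constant.

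For $t>t_0$, use Lemma 4 with $\varepsilon_1(t-1)$, $\varepsilon_2(t-1-t_0)$, $u_t=4\max_iW(B_i)$, and the sets of Lemma 3. Lemma 2(a) gives validity. By (1),
$$u_t\lesssim s\Lambda/\sqrt t+\varepsilon_2^{1/\alpha}\lesssim1,$$
so the sets are proper. The expected loss is $O(\varepsilon_1+\varepsilon_2+u_t/s+u_t^\alpha+T^{-1/2})$. Summing over $t>t_0$,
$$\sum(\varepsilon_1+\varepsilon_2)=\tilde O\big(\sqrt{T(s+d)}\big),\qquad\sum u_t/s=\tilde O\big(\sqrt T+d\sqrt T/s\big),$$
$$\sum u_t^\alpha=\tilde O\big(\sqrt{Td}+s^2+T(s/\sqrt T)^\alpha\big).$$
The last bound uses that $t(s/\sqrt t)^\alpha$ is monotone on $[s^2,T]$. ∎

*Proposition 4(A).* Here $d\asymp\sqrt T$, so (3) has $w\asymp1$. The constants in (3) and Theorem 2 are uniform over $b\in[1,2]$. The sparse case of Lemma 1 gives the claim.

*Proposition 4(B).* On arm 2, take the test ball with $m=p$, $n=T$ and $\rho=p^{-b/2}/8$. Its width is $w\ge p^{(1-b)/2}/16$. Apply Lemma 5 with $\theta^0=(e_1,e_1/2)$. Both signal variances lie in $[1/8,1]$.

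Properness gives $U_{1,t}(x)\le L^{3/2}\sqrt s\,\|x\|_\infty$, whose mean is $O(\sqrt{s\log p})$. When (2) holds and $c$ is small, Markov's inequality shows that arm 2 is pulled with probability at least $0.9$.

However, $\mu_{1,t}-\mu_{2,t}$ is centered Gaussian with variance at least 1, so it exceeds $1/2$ with probability at least $0.3$. The conditional loss is at least $0.1$, and the Bayes regret is at least $T/80$. ∎

### C.8 Scenario 4: Proof of Proposition 5

Write $x(1)$ for the first coordinate of $x$. The lower bound rests on a conflict of monotonicity: scaling up a context increases a positive index but decreases a negative reward.

**Lemma 6.** Let arm 1 have rank $r$, parameter $\delta e_1$, and a positively homogeneous index. Suppose arm 2 has a fixed mean $\mu\in[-2\delta,-\delta]$ and a fixed positive index. Then the expected loss over the context of arm 1 is $\Omega(\delta/r)$.

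*Proof.* By adding dummy coordinates, assume $r\ge16$. Write the context as $Z\omega$, with $Z\sim\chi_r$ and $\omega$ uniform on the sphere. Suppose $\omega(1)<0$, and put $Z_0=\mu/(\delta\omega(1))$. Arm 1 is optimal exactly when $Z\le Z_0$, and the gap is $|\mu||Z-Z_0|/Z_0$.

By homogeneity, the algorithm pulls arm 1 when $Z$ exceeds some threshold in $(0,\infty]$, and arm 2 below that threshold. It is therefore wrong either for all $Z<Z_0$ or for all $Z>Z_0$.

If $Z_0\in[\sqrt r,\sqrt r+1]$, both $\mathbb E(Z-Z_0)_+$ and $\mathbb E(Z_0-Z)_+$ are bounded below by an absolute constant. This holds for each $r$, and uniformly because $\chi_r-\sqrt r$ converges in law to $N(0,1/2)$. The conditional loss is then $\Omega(\delta/\sqrt r)$.

The condition on $Z_0$ places $-\sqrt r\,\omega(1)$ in a subinterval of $[0,2]$ of length at least $1/(\sqrt r+1)$. Its density there is $\asymp(1-y^2/r)^{(r-3)/2}\gtrsim1$. So the condition has probability $\Omega(1/\sqrt r)$. ∎

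By Theorem 1, it suffices to prove the lower bound $\min\{T,d\sqrt T\}/r$.

*Lower bound, spectral arm 2.* Apply Lemma 5 with the ball (3), $\delta=w/24$ and $\theta^0=(\delta e_1,\delta e_1)$. When (2) holds, the context $x$ of arm 2 satisfies
$$x(1)\in[-5/3,-4/3],\qquad|\langle a,x\rangle|\le\delta/3,\qquad U_{2,t}(x)\ge\delta x(1)+2\delta$$
with probability at least $c-O(1/d)\ge c/2$. Lemma 6 applies on this event. The regret is $\Omega(Tw/r)=\Omega(d\sqrt T/r)$.

*Lower bound, sparse arm 2.* We bound $R^{\rm fix}$. Put $k=\min\{s-1,\lfloor\sqrt T/2\rfloor\}$. If $k<40$, Theorem 1 suffices. Otherwise let $\gamma=c/\sqrt T$, $\delta=\gamma k/5$ and $\theta^0=(\delta e_1,\delta e_1)$.

Choose $k$ disjoint blocks of $k$ coordinates, avoiding the first coordinate. Fix $x\in\mathbb R^p$. Draw one uniform position $I_l$ in each block, and put
$$a=\gamma\sum_l\mathrm{sign}(x(I_l))\,e_{I_l}.$$
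Then $\delta e_1+a\in\Theta_2$. Reveal all contexts and both rewards for all $T$ rounds. Let $Q_0$ be the law of these data under $\theta^0$, and $Q_x$ the mixture obtained by adding $a$ to $\theta_2^0$.

For an independent copy $a'$, we have $\langle a,a'\rangle=\gamma^2J$ with $J\sim\mathrm{Bin}(k,1/k)$. Integrating the product of likelihood ratios over the noise, and then over a context $g\sim N(0,I_p)$, gives
$$1+\chi^2(Q_x\|Q_0)=\mathbb E_{a,a'}\big(\mathbb E_ge^{\langle a,g\rangle\langle a',g\rangle}\big)^T=\mathbb E\big((1-\gamma^2J)^2-\gamma^4k^2\big)^{-T/2}.$$
For small $c$, this is at most $\mathbb Ee^{2c^2J+c^4}\le\exp(e^{2c^2}-1+c^4)$. We may thus choose $c$ so that $\mathrm{TV}(Q_x,Q_0)\le1/8$.

Validity at $x$ under each alternative now implies
$$\mathbb P_{\theta^0}\big(U_{2,t}(x)\ge\delta x(1)+\gamma k/2\big)\ge\tfrac38-\mathbb P_I\Big(\sum_l|x(I_l)|<k/2\Big).$$
Average over all coordinates of a Gaussian $x$ except the first. The $|x(I_l)|$ become independent half-normal variables, so Chebyshev's inequality bounds the last probability by $5/k\le1/8$.

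Given $x(1)\in[-2,-1]$, the index of arm 2 is therefore positive with probability at least $1/4$. Lemma 6 gives regret $\Omega(T\delta/r)=\Omega(\min\{T,s\sqrt T\}/r)$ at $\theta^0$.

*Upper bound.* In round $t$, put $\varepsilon_i=\varepsilon_i(t-1)$, $B_i=B_i(\varepsilon_i)$ and
$$u=4\max_i\big(W(B_i)+2\varepsilon_i\sqrt\Lambda\big).$$
For both arms, let $P_i$ be the $\Sigma_i$-ball of radius $u/\mathrm{med}(\chi_r)$ on the first $r$ coordinates. We construct sets containing $\hat\theta_i+B_i$ under which each arm is pulled with probability at least $1/16$. They are then valid by Lemma 2(a). We show that their expected loss is
$$\tilde O\big(\varepsilon_1+\varepsilon_2+\min\{1,u\}/r\big).\tag{5}$$

If $r\le C\Lambda$ for a large constant $C$, use Lemma 4. Together with the trivial $O(1)$ bound on the loss, it gives (5).

Otherwise let $\hat\sigma^2=\sum_i\|\hat\theta_i\|_{\Sigma_i}^2\le2$. Put $G=\max\{1,u/(8\hat\sigma\sqrt\Lambda)\}$, with $G=1$ if $\hat\sigma=0$. Use
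$$C_i=(\hat\theta_i+B_i)\cup(G\hat\theta_i+P_i).$$
Write $\hat\mu_i=\langle\hat\theta_i,x_i\rangle$. By (F1), with probability $1-O(T^{-2})$,
$$h_{B_i}\le u/4,\qquad(G-1)|\hat\mu_i|\le u/4,\qquad|h_{P_i}-u|\le C'u\sqrt{\Lambda/r}\le u/2.$$
On this event, the index equals $G\hat\mu_i+h_{P_i}$. The $h_{P_i}$ are even, atomless and i.i.d., so each arm is pulled with probability at least $1/4-O(T^{-2})$.

The choice differs from the greedy one only if $|\hat\mu_1-\hat\mu_2|\le y:=2C'(u/G)\sqrt{\Lambda/r}$. Since $\hat\mu_1-\hat\mu_2\sim N(0,\hat\sigma^2)$, the expected loss measured with $\hat\theta$ is at most $y^2/\hat\sigma$, or zero if $\hat\sigma=0$. As $u/G\le\min\{u,8\hat\sigma\sqrt\Lambda\}$, this is $\tilde O(\min\{1,u\}/r)$. Adding the estimation errors proves (5).

Finally, (1) gives $W(B_1)/r\lesssim\varepsilon_1$ and $\sum_t\min\{1,W(B_2)\}=\tilde O(\min\{T,d\sqrt T\})$. Summing (5) completes the proof. ∎

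## D Limitation and Future Work

- ***Scope.*** The tight rates concern two independent Gaussian arms with known structure. Proposition 4(A) is only a lower bound. Tight rates for optimism with many arms or correlated contexts are not established here.
- ***Properness.*** The lower bounds of Propositions 2–4 require the sets to stay within a constant enlargement of the parameter class. Proposition 5 removes this requirement only when one arm has rank $r$.
- ***Computation.*** The upper bounds use exponentially large nets and sets. They establish statistical rates, and we make no claim of efficient implementation.
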